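\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Convergence in the Federated Network Effects Game\\ by One-Way Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Learning (FL), the value of taking part depends on how many others do. Hu, Ngo, Zheng, Smith and Wu modeled this as a network effects game. Their main result is that participation settles at a self-fulfilling equilibrium, whose position can be read off the map from expected to actual participation. The standard proof of such a result has two parts: the trajectory is monotone, and it does not overshoot. In this note, we show that the first part can be dropped. One inequality says that each participation level can be crossed in only one direction, and this gives both convergence and the position of the limit. The existence, stability and utility oracle theorems of Hu et al.\ follow at once. Counting crossings also proves their payment theorem and gives the minimum payment in closed form.
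\end{abstract}

\section{Introduction}
Federated Learning (FL) lets clients train a common model while their data stays with them. Taking part is costly, and the benefit grows with the amount of data that others bring. Each arrival can therefore attract more clients, and each departure can drive more away. A server needs to know whether this process stops, and where.

Hu, Ngo, Zheng, Smith and Wu~\citep{hu} answer both questions in terms of a non-decreasing map $h$, which sends the expected size of the coalition to its actual size. Their main result is spread over three statements: existence and position of an equilibrium (their Theorem~2), convergence to a stable equilibrium (Theorem~4), and convergence under a utility oracle (Theorem~12). They argue these separately, by an iterative search, a case analysis of perturbations, and an induction on arrivals and departures.

We prove one theorem that contains all three. The idea is that if the size rises past a level $x$ in one step, from $K_r\le x$ to $K_{r+1}>x$, then
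\[
h(x)\ \ge\ h(K_r)\ =\ K_{r+1}\ >\ x.
\]
Falling past $x$ forces $h(x)<x$ in the same way. Thus the size cannot oscillate, and we know the sign of $h(x)-x$ along its whole route. \textbf{Our contributions} are as follows.
\begin{itemize}[leftmargin=*]
\item We give a one-paragraph proof of convergence and of the position of the limit (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}). It uses no earlier result. It does not show that the trajectory is monotone, construct a candidate limit, or distinguish trajectories by their first step.
\item We read off the three statements of~\citep{hu} (Corollaries~\ref{cor:exist}, \ref{cor:stable} and~\ref{cor:oracle}). Where the wording of~\citep{hu} leaves a hypothesis implicit, we state it and show that it is needed.
\item We use the same idea to prove the payment theorem of~\citep{hu} against all competing schedules, with an exact formula for the cost (Theorem~\ref{thm:pay}).
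\end{itemize}

\section{Related work}
\paragraph{Network effects.}
Self-fulfilling expectations and tipping points are classical topics in the study of network goods~\citep{katz,easley}. With monotone utilities, the dynamic of~\citep{hu} is a weighted form of Granovetter's threshold model~\citep{granovetter}. Fontanari~\citep{fontanari} recently computed the distribution of the final size in that model for finitely many random thresholds. Within FL, Li et al.~\citep{li} study network effects that are not monotone, which our argument does not cover.

\paragraph{Fixed points of monotone maps.}
The existence of a fixed point is a case of Tarski's theorem~\citep{tarski}. The simplest earlier proof of the full result that we know is monotone iteration, as used in~\citep{topkis,milgrom90,echenique}. In the present setting it splits into the mirror cases $K_1\ge K_0$ and $K_1\le K_0$, and in the first case it runs as follows.
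\begin{enumerate}[label=(\Alph*)]
\item By induction, $K_{t+1}\ge K_t$ for all $t$. Hence the trajectory reaches a fixed point.
\item If $x\ge K_0$ and $h(x)\le x$, then by induction $K_t\le x$ for all $t$. This locates the fixed point.
\end{enumerate}
One can instead define the equilibrium as the least $x\ge K_0$ with $h(x)\le x$, in the manner of~\citep{tarski,milgrom94}. That settles existence and position, but the dynamic then needs its own argument.

Our inequality is a one-step form of (B) and is not new. Our point is that on a line, (B) and its mirror image make (A) unnecessary. The device of proving convergence by excluding repeated crossings is borrowed from Doob's upcrossing argument~\citep{doob}. The saving is one of the two halves of an already short proof, and for convergence alone or existence alone the classical arguments are as short as ours. We know of no reference for this shortcut, although an observation this elementary may be folklore.

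\paragraph{Payments in threshold models.}
Cordasco et al.~\citep{cordasco} find cheapest seed sets on complete graphs when costs are ordered like thresholds. Their seeds stay active forever, while a paid client in~\citep{hu} may leave again. The two problems have different optima (Remark~\ref{rem:permanent}).

\section{Problem Formulation and Main Result}
We first recall the model of~\citep{hu}. We then state the main theorem and its consequences for existence and stability.

\subsection{The Participation Dynamic}
\paragraph{Clients.}
There are $M$ clients. Client $i$ holds $n_i$ samples, has a cost $c_i>0$, and expects a utility gain $U_i(K)$ from a coalition with $K$ samples, where $U_i(0)=0$. Let $N=\sum_i n_i$. Under a shared expectation $K$, client $i$ takes part exactly when $U_i(K)\ge c_i$.

\paragraph{Realization mapping.}
The size that results from an expectation becomes the next expectation:
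\begin{equation}\label{eq:h}
h(K)=\sum_{i:\,U_i(K)\ge c_i}n_i,\qquad K_{t+1}=h(K_t).
\end{equation}
If every $U_i$ is non-decreasing, so is $h$. We extend $h$ from the integers to all real $x\ge0$ by $h(x)=h(\lfloor x\rfloor)$. This preserves monotonicity and creates no new fixed points.

\begin{definition}[Equilibria]\label{def:eq}
A point $K$ with $h(K)=K$ is a (self-fulfilling expectation) equilibrium. It is a tipping point if $h(K-1)<K-1$ and $h(K+1)>K+1$, and it is stable if both inequalities are reversed. Conditions at points outside $[0,N]$ are omitted.
\end{definition}

Hu et al.\ write these conditions with a small perturbation $\epsilon$. Their map is defined on the integers, so we take $\epsilon=1$. The proof of Corollary~\ref{cor:stable} covers real $\epsilon$ as well.

\subsection{Convergence and Position of the Limit}
Informally, the size follows the sign of $h(x)-x$ and stops at the first equilibrium in that direction.

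\begin{theorem}[Main theorem]\label{thm:main}
Let $h:[0,\infty)\to\{0,\dots,N\}$ be non-decreasing, let $K_0\ge0$, and let $K_{t+1}=h(K_t)$. Then there is an equilibrium $K_\infty$ such that $K_t=K_\infty$ for all large $t$, and
\begin{align}
h(x)&>x\quad\text{whenever } K_0\le x<K_\infty,\label{eq:up}\\
h(x)&<x\quad\text{whenever } K_0\ge x>K_\infty.\label{eq:down}
\end{align}
\end{theorem}

The two general theorems of~\citep{hu} follow by substituting particular values of $x$.

\begin{corollary}[Existence; Theorem 2 of~\citep{hu}]\label{cor:exist}
Let $h$ be non-decreasing and $h(K)\ge K$. Then the dynamic started at $K$ reaches an equilibrium $K^*\ge K$, and $h(x)>x$ for every $x\in(K,K^*)$.
\end{corollary}

\begin{corollary}[Stability; Theorem 4 of~\citep{hu}]\label{cor:stable}
Let $h$ be non-decreasing and let $K$ be an integer expectation. The next size is larger than $K$ if $h(K)>K$, and smaller if $h(K)<K$. If a tipping point $K'$ and a stable equilibrium $K^*$ are consecutive equilibria and $K$ lies strictly between them, then the dynamic started at $K$ reaches $K^*$.
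\end{corollary}

Monotonicity and the word ``consecutive'' are implicit in Theorem~4 of~\citep{hu}, and both are needed. A dynamic started at a third equilibrium between $K'$ and $K^*$ would never move. For the non-monotone map with values $0,0,2,6,4,4,6$ at $0,\dots,6$, the point $2$ is a tipping point and $4$ is stable, yet the dynamic started at $3$ ends at $6$.

\section{Application to the Mean Estimation Problem}\label{sec:mean}
To apply these results to a learning problem, we only have to check monotonicity. In the mean estimation problem of~\citep{hu}, each client draws a mean $\mu_i\sim\mathcal N(\theta,\sigma_\theta^2)$, draws $n$ samples from $\mathcal N(\mu_i,1)$, and wants to estimate $\theta$. Here sizes are counted in clients. For $K\ge1$, the utility gain in equation~(1) of~\citep{hu} factors as
\[
U(K)=\Bigl(1-\frac1K\Bigr)\Bigl(\frac1n+\Bigl(3-\frac2K\Bigr)\sigma_\theta^2\Bigr).
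\]
Both factors are non-negative and non-decreasing, and $U(0)=0$. Hence $h$ is non-decreasing, and Corollaries~\ref{cor:exist} and~\ref{cor:stable} give Corollaries~6 and~8 of~\citep{hu}. With unequal sample sizes, they apply whenever the realization mapping is non-decreasing, a property on which the proofs in~\citep{hu} also rely.

\begin{remark}
The local averages are independent, with mean $\theta$ and variance $1/n+\sigma_\theta^2$. Averaging $K$ of them therefore lowers the mean squared error by $(1-1/K)(1/n+\sigma_\theta^2)$, which differs from the formula of~\citep{hu}. This expression is also non-decreasing, so the conclusions hold for either one.
\end{remark}

\section{Application to FL with a Utility Oracle}
We next turn to general learning problems, in which an oracle tells each client the utility of the current coalition. As in the proof in Appendix~C of~\citep{hu}, the coalition evolves by
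\begin{equation}\label{eq:oracle}
S^{(t+1)}=\{i: U_i(K_t)\ge c_i\},\qquad K_t=\sum_{j\in S^{(t)}}n_j.
\end{equation}
The size determines the next coalition, so the membership settles once the size does.

\begin{corollary}[Oracle convergence; Theorem 12 of~\citep{hu}]\label{cor:oracle}
Suppose that every $U_i$ is non-decreasing. From any initial coalition, the sequence $S^{(t)}$ in~\eqref{eq:oracle} is eventually constant, and its final size is an equilibrium.
\end{corollary}

\begin{remark}[The update rule matters]
Section~5.1 of~\citep{hu} also describes a rule in which an outsider $i$ evaluates $S^{(t)}\cup\{i\}$ instead of $S^{(t)}$. Their proof does not use that rule, and the theorem is false for it. Take $n_1=1$, $n_2=2$, $U_i(x)=x$ and $c_1=c_2=3$. A lone member sees utility below $3$ and leaves, while the outsider sees utility $3$ and joins. The coalition alternates between $\{1\}$ and $\{2\}$, so even its size fails to converge. Such cycles of length two are well known in threshold networks~\citep{goles}.
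\end{remark}

\section{Application to FL with Payment}
Without help, the size cannot rise past a level $x$ with $h(x)\le x$. We show that the server has to pay for each such level, and that paying once is enough.

\paragraph{Payment model.}
As in Theorem~13 of~\citep{hu}, the clients have equal sample sizes and a common non-decreasing utility, and sizes are counted in clients. Order them so that $c_1\le\dots\le c_M$. The volunteers under expectation $K$ are then clients $1,\dots,h(K)$. In round $t$ the server picks any set $P_t$ and pays $c_i$ to each $i\in P_t$ to take part in the next coalition:
\[
S^{(0)}=\emptyset,\qquad S^{(t+1)}=\{1,\dots,h(K_t)\}\cup P_t,\qquad K_t=|S^{(t)}|.
\]
The goal is to reach the largest equilibrium $L$ at the least total cost $\sum_t\sum_{i\in P_t}c_i$.

\paragraph{The schedule of Hu et al.}
At an equilibrium $a<L$, let $b(a)$ be the least integer $j>a$ with $h(j)\ge j$. This is the ``next tipping point'' as defined in Section~6.3 of~\citep{hu}; unlike Definition~\ref{def:eq}, it also covers the case where $h$ jumps over the diagonal. The server pays clients $a+1,\dots,b(a)$ for one round, waits for an equilibrium, and repeats. If $a$ is a tipping point, then $b(a)=a+1$ and only the cheapest outsider is paid.

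\begin{theorem}[Optimal payment; Theorem 13 of~\citep{hu}, with its value]\label{thm:pay}
This schedule reaches $L$, and no schedule reaches $L$ at a lower cost. Its cost is
\[
P^*=\sum_{\substack{x\in\{0,\dots,L-1\}\\ h(x)\le x}}c_{x+1}.
\]
\end{theorem}

When every size is an equilibrium, the formula gives $\sum_{i=1}^M c_i$, in agreement with the example in~\citep{hu}.

\begin{remark}\label{rem:permanent}
A payment buys one round of participation. This is the convention of~\citep{hu}, where an underfunded coalition falls back to $0$, and it is needed. With $U(x)=x$ and costs $(1,2)$ we have $P^*=3$. If a single payment kept client~2 forever, then client~1 would follow, at a total cost of $2$.
\end{remark}

\section{Discussion}
We have derived the convergence results of~\citep{hu} from the fact that each level can be crossed in only one direction. The optimal payment is the sum of one charge for each level below $L$ that cannot be crossed upward for free.

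The argument needs the state of the population to be a single number. If utilities depend on who is in the coalition, then the states are only partially ordered and a trajectory can cycle without crossing any level in both directions. Such utilities, and non-monotone ones, call for other methods.

\appendix
\section{Appendix: Proof of the Main Theorem}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s<t$. If $K_s\le x<K_t$, then some single step has $K_r\le x<K_{r+1}$, and so
\[
h(x)\ge h(K_r)=K_{r+1}>x.
\]
Symmetrically, $K_s\ge x>K_t$ implies $h(x)<x$. Hence two different values cannot both occur infinitely often, since their midpoint $x$ would satisfy both $h(x)>x$ and $h(x)<x$. As $h$ takes finitely many values, the trajectory is eventually a constant $K_\infty=h(K_\infty)$. Taking $s=0$ and $t$ large gives \eqref{eq:up} and~\eqref{eq:down}.
\end{proof}

\section{Appendix: Existence, Stability and the Utility Oracle}
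\begin{proof}[Proof of Corollary~\ref{cor:exist}]
Take $K_0=K$ and $K^*=K_\infty$. If $K^*<K$, then \eqref{eq:down} would give $h(K)<K$. So $K^*\ge K$, and the last claim is~\eqref{eq:up}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
The first claim holds because the next size is $h(K)$. For the second, take $K_0=K$ and suppose that $K'<K<K^*$. Then \eqref{eq:up} at $x=K^*$ excludes $K_\infty>K^*$, and \eqref{eq:down} at $x=K'+1$ excludes $K_\infty\le K'$. The only equilibrium left is $K^*$. If $K^*<K<K'$, use \eqref{eq:down} at $K^*$ and \eqref{eq:up} at $K'-1$ instead. If tipping points are defined by real perturbations, replace $1$ by a sufficiently small $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
The sizes in~\eqref{eq:oracle} satisfy $K_{t+1}=h(K_t)$ for the non-decreasing map~\eqref{eq:h}. By Theorem~\ref{thm:main}, $K_t=K_\infty$ for all large $t$. For these $t$, the set $S^{(t+1)}=\{i:U_i(K_\infty)\ge c_i\}$ does not depend on $t$.
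\end{proof}

\section{Appendix: Optimal Payment}
\begin{proof}[Proof of Theorem~\ref{thm:pay}]
Call an integer $x$ \emph{blocked} if $0\le x<L$ and $h(x)\le x$.

\emph{Lower bound.} Take any schedule that reaches size at least $L$. For each blocked $x$, choose a round $r$ with $K_r\le x<K_{r+1}$, and let $i$ be the $(x+1)$-th smallest index in $S^{(r+1)}$. Then
\[
i\ge x+1>h(x)\ge h(K_r).
\]
So client $i$ is not a volunteer, and is paid $c_i\ge c_{x+1}$ in round $r$. The pair $(r,i)$ determines $x$, through the rank of $i$ in $S^{(r+1)}$. No payment is therefore counted twice, and the total is at least $P^*$.

\emph{Upper bound.} At an equilibrium $a<L$, we have $b(a)\le L$ because $h(L)=L$. The levels $a,\dots,b(a)-1$ are blocked, since $h(a)=a$ and $b(a)$ is minimal. The schedule pays $c_{x+1}$ for each of these levels $x$, and the size becomes $b(a)$. By Corollary~\ref{cor:exist}, the unpaid dynamic then reaches an equilibrium in $[b(a),L]$. Thus the schedule arrives at $L$ after finitely many repetitions and pays for each blocked level at most once. Its cost is at most $P^*$.
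\end{proof}

\end{document}
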